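\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hV}{\widehat{V}_{IJ}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Asymptotic Normality for Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for random forests rest on a theorem of Wager (2014). It concerns honest, regular trees grown on subsamples of size $s$ from $n$ examples with $d$ features. When $s \to \infty$ and $s \log(n)^d / n \to 0$, the forest is consistent and asymptotically normal, and the infinitesimal jackknife estimates its variance. We give a short, self-contained proof of all three conclusions over this whole range of $s$. The main step is to correlate the tree with a sum of residuals from a fixed region around the test point. The Cauchy--Schwarz inequality then gives the required variance lower bound, with or without sample splitting. A second inequality linearizes the forest and its variance estimate together. We also show by example that honesty must be understood conditionally on the other training examples.
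\end{abstract}

\section{Introduction}

A random forest \citep{breiman2001} averages the predictions of many trees. Each tree is a complicated function of the data, and yet the average often behaves like a sum of independent terms. \citet{wager2014} made this precise for forests of honest trees. That manuscript refers to \citet{wager2018} for its proofs, where the result is reached through a long sequence of estimates. This paper gives a direct argument.

The setting is the following. We observe examples $Z_i = (X_i, Y_i)$, $1 \leq i \leq n$, and fix a test point $x$. We draw a subset $S \subseteq \{1, \ldots, n\}$ of size $s$ uniformly at random, and pass the examples $Z_S$, in random order, to a possibly randomized tree $T$. The forest with infinitely many trees predicts
\begin{equation}
\label{eq:rf}
\hy_n = \E_*\left[T(x; Z_S)\right],
\end{equation}
where $\E_*$ averages over everything except the data.

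The heart of the matter is to show that the first-order variance $\zeta = \Var(\E[T \mid Z_1])$ is at least of order $1/(s \log(s)^d)$. The known proof does this by analyzing the function $\E[T \mid Z_1]$ and the conditional probability that the tree selects a given example. We analyze neither. We compute the covariance of $T$ with one explicit sum of independent residuals, and apply the Cauchy--Schwarz inequality. After that, the tree structure plays no further role: for any bounded base learner, the single condition $n\zeta \to \infty$ gives both normality and a consistent variance estimate. Apart from elementary inequalities, the proof takes only Hoeffding's decomposition and Lindeberg's central limit theorem from the literature.

\subsection{Related Work}

The closest work is that of \citet{wager2018}. They bound the diameter of a leaf, bound the variance of the conditional selection probability, and transfer the second bound to the H\'ajek projection of a tree that ignores the labels when splitting. A separate argument extends this to trees that use sample splitting. They then linearize the forest, verify a Lyapunov condition, and control the remainder of the infinitesimal jackknife by a further calculation. In our proof, one covariance replaces the selection probability bound, the transfer and the extension. No Lyapunov condition is needed, and the two remainders are bounded at once. Their paper also goes beyond the theorem of \citep{wager2014}, treating unbounded labels, larger leaves, and intervals centered at the regression function. We do not address these extensions.

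Several ideas below are inherited. The plan of bounding the H\'ajek projection from below and discarding higher-order terms is due to \citet{wager2014}. The empty-rectangle argument comes from the potential nearest neighbors of \citet{lin2006}. That balanced splits in random directions make leaves small is due to \citet{meinshausen2006}, with a rate for uniform features in \citep{wager2018}. Bounding a variance from below by a covariance is the device behind the Cram\'er--Rao inequality.

Other authors have studied parts of the theorem. Central limit theorems for $U$-statistics of growing order appear in \citet{mentch2016}, \citet{diciccio2022} and \citet{peng2022}. The last paper also gives another bound on $\zeta$ for trees that ignore the labels, with $\log(s)^{2d-2}$ in place of $\log(s)^d$. \citet{peng2021} and \citet{juergens2025} prove consistency of the infinitesimal and ordinary jackknife when the H\'ajek projection dominates. \citet{li2026} separates the jackknife covariances into an explicit linear part and a remainder, as we do. Our Theorem \ref{theo:ensemble} belongs to this line of work, and our contribution there is only its short proof. Finally, \citet{bladt2026} give elementary proofs of consistency for honest trees with growing leaves.

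\section{Inference from Random Forest Predictions}

We first recall the variance estimate, then state the theorem, and then specify the trees to which it applies. Section \ref{sec:theory} reduces the theorem to four statements, which are proved in Appendix \ref{app:proofs}.

\subsection{The Infinitesimal Jackknife}

Write $N_i = \ind\{i \in S\}$. The infinitesimal jackknife of \citet{efron2014}, applied to forests by \citet{whe2014}, is
\begin{equation}
\label{eq:ij}
\hV = \sum_{i = 1}^n \Cov_*\left(T(x; Z_S), N_i\right)^2.
\end{equation}
The square is missing from equation (5) of \citep{wager2014}. This is a misprint: it is present in Section 4 of that paper and in \citep{wager2018}, and without it the sum is zero.

\subsection{Main Result}

The following is Theorem 1 of \citep{wager2014}. The conditions on the tree are given in Section \ref{sec:trees}.

\begin{theo}
\label{theo:main}
Let $Z_1, Z_2, \ldots$ be independent copies of $(X, Y) \in [0,1]^d \times [-M, M]$, where $X$ has a density $f$ with $0 < a \leq f \leq b < \infty$. Assume that $\mu(u) = \E[Y \mid X = u]$ and $\E[Y^2 \mid X = u]$ are Lipschitz in $u$, and fix $x \in [0,1]^d$ with $\Var(Y \mid X = x) > 0$. If $T$ is regular and honest, and $s = s(n)$ obeys
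\begin{equation}
\label{eq:rate}
s \to \infty \quad \text{and} \quad s \log(n)^d / n \to 0,
\end{equation}
then there are constants $\sigma_n \to 0$ for which
\[
\hy_n \to_p \mu(x), \qquad
\frac{\hy_n - \E \hy_n}{\sigma_n} \Rightarrow \mathcal{N}(0,1), \qquad
\frac{\hV}{\sigma_n^2} \to_p 1.
\]
\end{theo}

\subsection{Regular and Honest Trees}
\label{sec:trees}

A tree grown on $Z_1, \ldots, Z_s$ partitions $[0,1]^d$ by recursive axis-aligned splits. It comes with two sets of indices, both chosen independently of the data: the prediction points $\cP$, with $|\cP| \geq s/2$, and the points $\cQ$ that are counted when balancing a split, with $|\cQ| \geq s/3$. The sets may overlap. Taking $\cQ = \{1, \ldots, s\}$ gives the convention of \citep{wager2014}, but $\cQ$ may also be either half of a split sample.

\begin{defi}
\label{defi:regular}
The tree is \emph{regular} if the following hold for some constants $\pi, \gamma > 0$ not depending on $s$.
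\begin{itemize}
\item[(A)] Whenever a cell is split, each coordinate is the one cut with conditional probability at least $\pi$, given the splits that produced the cell.
\item[(B)] Each child of a cell receives at least a fraction $\gamma$ of that cell's points from $\cQ$.
\item[(C)] The leaf containing $x$ holds exactly one $X_i$ with $i \in \cP$. Calling this index $I$, the tree predicts $T = Y_I$.
\end{itemize}
\end{defi}

\begin{defi}
\label{defi:honest}
The tree is \emph{honest} if, for every $i$,
\begin{equation}
\label{eq:honest}
\mathcal{L}\left(Y_i \mid X_i, \ (Z_j)_{j \neq i}, \ I = i\right) = \mathcal{L}\left(Y_i \mid X_i\right).
\end{equation}
\end{defi}

In \citep{wager2014}, honesty is introduced as the requirement that no label serve both to place splits and to predict, and this is the formal definition in \citep{wager2018}. Every such tree satisfies \eqref{eq:honest}. Indeed, if the splits ignore the labels in $\cP$, then the event $\{I = i\}$ is determined by $X_i$, the other examples and the tree's own randomness. The splits remain free to use all the features, and all the labels outside $\cP$.

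Our definitions spell out two conventions that hold for the trees constructed in \citep{wager2014, wager2018} but are not written into Definitions 1 and 2 of \citep{wager2014}. The theorem is false if either is dropped.

The first is that $\cP$ is chosen independently of the data. To see that this is needed, take $d = 1$, uniform features, $\mu(u) = u$ and $x = 0$. Let $\cP$ consist of the examples of rank at least $\lceil s/2 \rceil$, make the first split just to the right of the smallest of them, and split the right cell repeatedly at medians. This tree ignores the labels and satisfies (A)--(C), but $\E \hy_n \to 1/2 \neq \mu(0)$.

The second is that \eqref{eq:honest} holds the other examples fixed. The formula displayed in \citep{wager2014} conditions only on $X_i$ and $I = i$. The next result shows that this alone is not enough. It is proved in Appendix \ref{app:example}, and is not used in the proof of Theorem \ref{theo:main}.

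\begin{prop}
\label{prop:example}
Let $X$ be uniform on $[0,1]^2$, let $Y$ be an independent fair sign, and let $x = (0,0)$. There are a sequence $s(n)$ satisfying \eqref{eq:rate} and a regular tree with $\cP = \cQ = \{1, \ldots, s\}$ with the following properties. Each $Y_i$ is a fair sign given all the features and the entire partition. However, no constants $\sigma_n$ make $(\hy_n - \E \hy_n)/\sigma_n$ converge in law to $\mathcal{N}(0,1)$.
\end{prop}

\section{Theoretical Development}
\label{sec:theory}

We use the notation of projection theory \citep{hajek1968, hoeffding1948}. Let $h(z_1, \ldots, z_s)$ be the prediction at $x$, averaged over the order of the examples and the randomness of the tree. Then $h$ is symmetric and $|h| \leq M$. Replacing $T$ by $h$ changes neither \eqref{eq:rf} nor \eqref{eq:ij}. Put
\[
\theta = \E h = \E \hy_n, \qquad
g(z) = \E h(z, Z_2, \ldots, Z_s) - \theta, \qquad
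\zeta = \E g(Z_1)^2, \qquad
p = s/n.
\]
The H\'ajek projection of $\hy_n$ is $\theta + p \sum_{i \leq n} g(Z_i)$, and we take $\sigma_n^2 = n p^2 \zeta$ to be its variance. In Section \ref{sec:first} we bound $\zeta$ from below, and in Section \ref{sec:ensemble} we draw the consequences for the forest.

\subsection{Trees and First-Order Effects}
\label{sec:first}

We need two facts about the selected point $X_I$. It usually falls in a fixed region that holds only $O(\log(s)^d)$ examples on average, and it is close to $x$. Neither fact uses honesty.

\begin{lemm}
\label{lemm:location}
Let $T$ be regular and $0 < a \leq f \leq b < \infty$. There are non-random sets $H = H_s \subseteq [0,1]^d$ and a constant $c > 0$ such that, as $s \to \infty$,
\begin{itemize}
\item[(i)] $\PP(X_I \in H) \to 1$ and $s \, \PP(X_1 \in H) = O(\log(s)^d)$;
\item[(ii)] $\E |X_I - x|^2 = O(s^{-c})$.
\end{itemize}
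\end{lemm}

Now consider the sum of the residuals in $H$,
\begin{equation}
\label{eq:phi}
\Phi = \sum_{i = 1}^s \eps_i \, \ind_H(X_i), \qquad \eps_i = Y_i - \mu(X_i).
\end{equation}
The selected residual is usually one of the terms of $\Phi$, and honesty makes it uncorrelated with the others. So $T$ has covariance of order one with a linear statistic whose variance is $O(\log(s)^d)$. This forces the linear part of $T$ to be large.

\begin{theo}
\label{theo:tree}
Let the data and the tree be as in Theorem \ref{theo:main}. Then, as $s \to \infty$,
\[
\theta \to \mu(x) \qquad \text{and} \qquad \liminf \ s \zeta \log(s)^d > 0.
\]
\end{theo}

\subsection{Forests with Bounded Base Learners}
\label{sec:ensemble}

In this section $h$ is any bounded symmetric function of $s$ examples, and it may change with $n$. Write
\begin{equation}
\label{eq:split}
h(Z_S) = \theta + \sum_{j = 1}^n N_j \, g(Z_j) + r,
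\end{equation}
which defines the remainder $r$. Both $\hy_n$ and the covariances in \eqref{eq:ij} are linear in $h$, and $\hV^{1/2}$ is the Euclidean length of the vector of covariances. One inequality therefore controls the effect of $r$ on the forest and on its variance estimate.

\begin{lemm}
\label{lemm:linear}
We have $s \zeta \leq \Var(h)$. Moreover, if $p \leq 3/4$, then
\[
\E\left[ (\E_* r)^2 + \sum_{i = 1}^n \Cov_*(r, N_i)^2 \right] \leq 3 p^2 \Var(h).
\]
\end{lemm}

Thus both remainders are of order $p$, and so is each summand $p \, g(Z_i)$ of the projection. Since $\sigma_n = p \sqrt{n \zeta}$, the same condition makes all three negligible.

\begin{theo}
\label{theo:ensemble}
If $|h| \leq M$ for all $n$ and $n \zeta \to \infty$, then
\[
\sigma_n \to 0, \qquad (\hy_n - \theta)/\sigma_n \Rightarrow \mathcal{N}(0,1), \qquad \hV / \sigma_n^2 \to_p 1.
\]
\end{theo}

Theorem \ref{theo:main} now follows. By Theorem \ref{theo:tree} and \eqref{eq:rate},
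\[
n \zeta \ \geq \ \frac{n}{s \log(n)^d} \cdot s \zeta \log(s)^d \ \to \ \infty,
\]
so Theorem \ref{theo:ensemble} gives normality and the consistency of $\hV$. Finally, $\hy_n = \theta + O_p(\sigma_n) \to_p \mu(x)$.

\section{Conclusion}

The Gaussian limit of an honest forest depends on little of the tree's structure. The tree returns one label, selected without regard to that label, from a point that is near $x$ and lies in a small fixed region. These facts imply $n \zeta \to \infty$, and for bounded base learners nothing else is needed. The proof also explains the factor $\log(n)^d$ in \eqref{eq:rate}: it bounds the expected number of subsampled examples in that region.

\appendix

\section{Proofs}
\label{app:proofs}

Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable and $F$ is the law of $X$. In the first two proofs, $s$ is taken sufficiently large.

\begin{proof}[Proof of Lemma \ref{lemm:location}]
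(i) Let $t = 6 \log(s)/(as)$ and $H = \{u \in [0,1]^d : \prod_j |u_j - x_j| \leq t\}$. Condition on $\cP$. If $I = i$, then the box with opposite corners $x$ and $X_i$ lies inside the leaf of $x$, so it misses the other $|\cP| - 1 \geq s/3$ prediction points. If $X_i \notin H$, this box has $F$-mass at least $at$. A union bound over $i$ gives
\[
\PP(X_I \notin H) \leq s \, e^{-ats/3} = 1/s.
\]
The set $H$ is covered by $2^d$ congruent copies of $\{w \in [0,1]^d : w_1 \cdots w_d \leq t\}$. Setting aside the points with $w_j < t$ for some $j < d$, we see that each copy has volume at most
\[
(d-1) t + \int_{[t,1]^{d-1}} \frac{t \, dw_1 \cdots dw_{d-1}}{w_1 \cdots w_{d-1}} = (d-1) t + t \log(1/t)^{d-1}.
\]
Since $f \leq b$, we get $s F(H) = O(\log(s)^d)$.

(ii) We show that the splits near the root are balanced in volume. Let $F_\cP$ and $F_\cQ$ be the empirical distributions of the features in $\cP$ and $\cQ$. Put $\kappa = 1/(2d+2)$ and $k = \lceil s^\kappa \rceil$, divide $[0,1]^d$ into $k^d$ equal cubes $C$, and set
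\[
D = \frac{2db}{k} + \sum_C \Big( |F_\cP(C) - F(C)| + |F_\cQ(C) - F(C)| \Big).
\]
Every box lies between two unions of cubes that differ in volume by at most $2d/k$. Hence $F_\cP$ and $F_\cQ$ are within $D$ of $F$ on all boxes. The binomial variance formula gives $\E D \leq 2db/k + 2k^d/\sqrt{s} = O(s^{-\kappa})$. Let $m$ be the largest integer with $\gamma^m \geq s^{-\kappa/2}$. By Markov's inequality, the event $G = \{D \leq \gamma^m/3\}$ has $\PP(G^c) = O(s^{-\kappa/2})$.

By (B), a cell $R$ of depth at most $m$ has $F_\cQ(R) \geq \gamma^m$. On $G$ it follows that
\[
F_\cP(R) \geq \gamma^m/3 > 2/s \qquad \text{and} \qquad 2/3 \leq F(R)/F_\cQ(R) \leq 4/3.
\]
The first bound puts at least two prediction points in $R$, so the path from the root to the leaf of $x$ has more than $m$ splits. By the second bound and (B), each of the first $m$ splits gives both children a fraction at least $\gamma/2$ of the $F$-mass, and thus a fraction at least $\eta = a\gamma/(2b)$ of the volume. Such a split multiplies the length of the side it cuts by at most $1 - \eta$.

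Let $K_j$ be the number of the first $m$ splits on this path that cut coordinate $j$. If the path has fewer than $m$ splits, include the missing ones in $K_j$. Conditioning one split at a time and using (A), we get $\E (1-\eta)^{K_j} \leq (1 - \pi\eta)^m$. On $G$, the $j$th side of the leaf has length at most $(1-\eta)^{K_j}$. As all sides have length at most one,
\[
\E|X_I - x|^2 \leq d \, (1 - \pi\eta)^m + d \, \PP(G^c).
\]
This is $O(s^{-c})$ for some $c > 0$, because $m$ grows proportionally to $\log(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:tree}]
The function $v(u) = \Var(Y \mid X = u)$ is continuous and at most $M^2$. Write
\[
T - \mu(x) = \eps_I + \Delta, \qquad \Delta = \mu(X_I) - \mu(x).
\]
Since $\mu$ is Lipschitz, Lemma \ref{lemm:location} gives $\|\Delta\| = O(s^{-c/2})$. It also shows that the sum \eqref{eq:phi} satisfies $\|\Phi\|^2 \leq M^2 s F(H) = O(\log(s)^d)$.

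Given $I = i$, $X_i$ and the other examples, $\eps_i$ has mean zero and variance $v(X_i)$, by honesty. Hence $\E \eps_I = 0$, and $\theta - \mu(x) = \E \Delta \to 0$. For the same reason, only the selected term of $\Phi$ contributes to $\E[\eps_I \Phi]$. Using Lemma \ref{lemm:location} once more,
\[
\E[\eps_I \Phi] = \E\left[v(X_I) \ind_H(X_I)\right] \to v(x).
\]
On the other hand, $\Phi$ is symmetric in the examples and is a sum of centered functions of one example each. So
\[
\E\left[(T - \mu(x)) \Phi\right] = \E[h \Phi] = \E\Big[\Phi \sum_{i \leq s} g(Z_i)\Big] \leq \sqrt{s\zeta} \, \|\Phi\|.
\]
Combining these displays with $|\E[\Delta \Phi]| \leq \|\Delta\| \, \|\Phi\| \to 0$, we obtain
\[
v(x) + o(1) \leq \sqrt{s \zeta} \, \|\Phi\|.
\]
As $v(x) > 0$ and $\|\Phi\|^2 = O(\log(s)^d)$, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:linear}]
Let $A$ range over the subsets of $\{1, \ldots, n\}$ with $1 \leq |A| \leq s$. Hoeffding's decomposition \citep{efron1981, hoeffding1948} provides centered, pairwise uncorrelated variables $h_A$, each a function of $Z_A$, such that $h_{\{i\}} = g(Z_i)$ and $h(Z_S) = \theta + \sum_{A \subseteq S} h_A$ for every $S$. Put $N_A = \ind\{A \subseteq S\}$ and
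\[
q_A = \E_* N_A = \prod_{l = 0}^{|A| - 1} \frac{s - l}{n - l} \leq p^{|A|}.
\]
Then $r = \sum_{|A| \geq 2} N_A h_A$. Averaging $\Var(h) = \sum_{A \subseteq S} \|h_A\|^2$ over $S$ gives
\begin{equation}
\label{eq:parseval}
\Var(h) = \sum_A q_A \|h_A\|^2.
\end{equation}
The singletons contribute $np\zeta = s\zeta$, which proves the first claim.

Let $|A| = k$. The covariances $\Cov_*(N_A, N_i)$ sum to zero over $i$, because $\sum_i N_i = s$. Computing those with $i \in A$ directly, and using symmetry for the rest, we find
\begin{equation}
\label{eq:cov}
\Cov_*(N_A, N_i) = (1-p) \, q_A \times
\begin{cases}
1, & i \in A, \\
-k/(n-k), & i \notin A.
\end{cases}
\end{equation}
Their squares sum to $(1-p)^2 q_A^2 \, kn/(n-k)$, which is at most $k q_A^2$ since $k \leq s$. By orthogonality, the expectation in the lemma is at most
\[
\sum_{|A| \geq 2} (1 + |A|) \, q_A^2 \, \|h_A\|^2.
\]
For $k \geq 2$ and $p \leq 3/4$ we have $(1+k) p^k \leq 3p^2$. Now apply \eqref{eq:parseval}.
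\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:ensemble}]
From $s\zeta \leq M^2$ we get $p \leq M^2/(n\zeta) \to 0$ and $\sigma_n^2 = p \, s\zeta \to 0$. Put
\[
w_i = g(Z_i)/\sqrt{n\zeta}, \qquad \bar{w} = \frac{1}{n}\sum_{i=1}^n w_i, \qquad \delta = 2M/\sqrt{n\zeta} \to 0.
\]
The $w_i$ are independent and centered, with $|w_i| \leq \delta$ and $\sum_i \E w_i^2 = 1$. The linear term in \eqref{eq:split} has $\E_*$-mean $\sigma_n \sum_i w_i$. By \eqref{eq:cov} with $k = 1$, its covariance with $N_i$ is $\sigma_n \frac{n-s}{n-1}(w_i - \bar{w})$. The bound in Lemma \ref{lemm:linear} is at most $\delta^2 \sigma_n^2$, so the triangle inequality gives
\[
\frac{\hy_n - \theta}{\sigma_n} = \sum_{i=1}^n w_i + O_p(\delta), \qquad
\frac{\hV^{1/2}}{\sigma_n} = \frac{n-s}{n-1} \Big( \sum_{i=1}^n w_i^2 - n \bar{w}^2 \Big)^{1/2} + O_p(\delta).
\]
Since $|w_i| \leq \delta \to 0$, Lindeberg's theorem gives $\sum_i w_i \Rightarrow \mathcal{N}(0,1)$. The sum $\sum_i w_i^2$ has mean $1$ and variance at most $\delta^2$, while $\E[n \bar{w}^2] = 1/n$. Hence $\hV/\sigma_n^2 \to_p 1$.
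\end{proof}

\section{Marginal Honesty}
\label{app:example}

This appendix proves Proposition \ref{prop:example}. We start from a tree that ignores the labels. We then bias its choice of split directions so that its mean prediction imitates a statistic with a Poisson-type limit. The idea of steering a tree towards a desired label appears in Section 2.3 of \citep{wager2014}. Here we do so while preserving regularity and the law of each label.

Let $s(n) = 2^m$, where $m$ is the largest integer with $m^3 2^m \leq n$. This satisfies \eqref{eq:rate} for $d = 2$. It is enough to work along the subsequence $n = m^3 2^m$, on which $p = m^{-3}$.

\paragraph{The starting tree.}
In a cell with $2k$ points, choose a coordinate by a fair coin. Cut at the $(k+1)$st smallest value of that coordinate, and send that point to the upper cell. Stop when each cell has one point. Conditions (B) and (C) hold whatever the coins show. The mean prediction at the origin is $h_0 = \sum_i \omega_i Y_i$, where $\omega_i = \PP(I = i \mid X_1, \ldots, X_s)$. We claim that
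\begin{equation}
\label{eq:small}
\PP(|h_0| > 1/2) = o(m^{-3}).
\end{equation}

Let $K$ be the number of cuts in the first coordinate on the path to the origin. It is Binomial$(m, 1/2)$ and independent of the data. Condition on the coins. In a cell on this path with $2k$ points, the relative position of the cut is a Beta$(k+1, k)$ variable $B_k$. Given the cut, the $k$ lower points are independent and uniform in the lower cell. Hence
\[
W := 2^K X_{I,1} = U \prod_k (2B_k),
\]
where $X_{I,1}$ is the first coordinate of $X_I$, $U$ is uniform on $[0,1]$, the factors are independent, and $k$ runs over $K$ distinct powers of two. We have $\E[2B_k] = 1 + 1/(2k+1)$ and $\E[(2B_k)^{-1}] = 1$. It follows that $\E W \leq e/2$ and, by Jensen's inequality, that $\E W^{1/2} \leq 2$ and $\E W^{-1/2} \leq 2$. With $\lambda = m^{1/4}$, Markov's inequality gives $\PP(|\log_2 W| > \lambda) \leq 4 \cdot 2^{-\lambda/2}$.

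If $I = i$ and $|\log_2 W| \leq \lambda$, then $K$ is within $\lambda$ of $-\log_2 X_{i,1}$. There are at most $3\lambda$ such values of $K$, and each has probability at most $m^{-1/2} = \lambda^{-2}$. Therefore
\[
\max_i \omega_i \leq 3/\lambda + \PP\left(|\log_2 W| > \lambda \mid X_1, \ldots, X_s\right).
\]
Outside an event of probability at most $4\lambda 2^{-\lambda/2}$, we thus have $\sum_i \omega_i^2 \leq \max_i \omega_i \leq 4/\lambda$. For fair signs, Hoeffding's inequality \citep{hoeffding1963} bounds $\PP(|h_0| > 1/2 \mid X_1, \ldots, X_s)$ by $2\exp(-1/(8\sum_i \omega_i^2))$. So $\PP(|h_0| > 1/2) \leq 4\lambda 2^{-\lambda/2} + 2e^{-\lambda/32}$, which proves \eqref{eq:small}.

\paragraph{Biasing the coins.}
Call an example marked if its first feature is at most $1/(m^3 2^m)$. Let $\tau = Y_i/2$ if $i$ is the only marked example in the subsample, and let $\tau = 0$ if the number of marked examples is not one. When $|h_0| > 1/2$, keep the fair coins. Otherwise, draw the coins from the law whose density with respect to fair coins is
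\[
\rho = \frac{1 + \tau Y_I}{1 + h_0 Y_I} \in [1/3, \, 3].
\]
Given the data, fair coins produce $Y_I = y$ with probability $(1 + h_0 y)/2$, for $y = \pm 1$. So $\rho$ is a probability density, under which that probability becomes $(1 + \tau y)/2$. The mean prediction $h$ of the new tree therefore equals $\tau$ whenever $|h_0| \leq 1/2$.

By the bounds on $\rho$, each coin shows each face with probability at least $1/10$, given the data and any of the other coins. Thus (A) holds. Negating all the labels leaves $\rho$ and the event $\{|h_0| \leq 1/2\}$ unchanged, and so preserves the joint law of the data and the coins. Consequently each $Y_i$ is a fair sign given the features and the coins, and these determine the partition. The same symmetry gives $\E h = \E \tau = 0$.

\paragraph{The limit.}
Apply Hoeffding's decomposition to $\psi = h - \tau$. By \eqref{eq:parseval} and \eqref{eq:small},
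\[
\|\E_* \psi\|^2 = \sum_A q_A^2 \|\psi_A\|^2 \leq p \Var(\psi) \leq \tfrac{9}{4} \, p \, \PP(|h_0| > 1/2) = o(p^2).
\]
Let $L \sim \text{Binomial}(n, 1/n)$ be the number of marked examples in the full sample. Each of them is the only marked example in $S$ with probability between $p - Lp^2$ and $p$. Hence
\[
\frac{2 \hy_n}{p} = \frac{2 \, \E_* \tau}{p} + o_p(1) = \sum_{i \text{ marked}} Y_i + o_p(1).
\]
This converges in law to a sum of a Poisson$(1)$ number of fair signs, which is integer-valued and not constant. By the convergence of types theorem \citep[Section 14]{billingsley1995}, any other non-degenerate limit of a rescaling of $\hy_n = \hy_n - \E\hy_n$ is an affine image of this one. In particular, it is not normal. \qed

\end{document}
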